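\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\That}{\hat{\mathcal{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Enbar}{\bar{\mathcal{E}}}
\newcommand{\etabar}{\bar{\eta}}
\newcommand{\U}{\Upsilon}
\newcommand{\Uhat}{\Upsilon_{\hat\theta}}
\newcommand{\pmin}{p_{\min}}

\title{Short Proofs of the Error Bounds for\\ Distributional Bellman Residual Minimization}
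\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the analysis of distributional off-policy evaluation by Hong, Qi and Wong. They showed that an expectation-extended Bellman residual controls the distance to the true return distribution, and deduced a finite-sample bound for their Energy Bellman Residual Minimizer (EBRM) under realizability. We give short, self-contained proofs of both results. For the first, a supremum over time turns the Bellman operator into a contraction. For the second, we apply the first to the empirical Markov decision process, so that the empirical objective has to be bounded at the true distribution only. No covering numbers, chaining or $U$-statistics are needed. The argument also removes the complexity condition on the model and improves the rate in the sample size $N$ from $\sqrt{\log N/N}$ to $1/N$.
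\end{abstract}

\section{INTRODUCTION}

Distributional reinforcement learning describes a policy by the law of its discounted return \citep{bellemare2017}. In distributional off-policy evaluation (OPE), this law has to be estimated from transitions that were recorded under another policy.

\citet{hong2025a}, hereafter HQW, estimate it by minimizing the average energy distance between the two sides of the empirical Bellman equation. Their main guarantee has two parts: a deterministic bound of the inaccuracy by the Bellman residual (their Theorem 2.2), and the finite-sample bound built on it (their Theorem 3.3). This paper gives simpler proofs of both, under the same theorem numbers. It does not treat their multi-step estimators or their estimator for continuous spaces.

\subsection{From Residual To Inaccuracy}

The Bellman operator need not contract a distance that is averaged over the data distribution. In addition, the distances of interest obey the triangle inequality only up to a factor that grows with the number of terms. HQW deal with this by cutting the orbit of the operator into dyadic blocks, summing a double series and passing to a limit. Another approach averages over the discounted occupancy measure \citep{wu2023,hong2025b}. The contraction theorem in Section 2.3 of \citet{hong2025b} concerns powers of metrics and requires, in our notation, $\beta>1$. It therefore omits the averaged energy distance, for which $\beta=1$.

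We take the largest of the averages over the $t$-step state-action distributions. This distance is contracted with no loss in the modulus, and the theorem follows from one displayed inequality. The devices involved are classical. Comparing $t$-step distributions with the data distribution is the concentrability argument of \citet{munos2008}. Renorming by a supremum along orbits appears in \citet{rota1960}. Absorbing the error term into the left-hand side is how \citet{palais2007} proves Banach's theorem, and passing to an iterate is a familiar remedy for a relaxed triangle inequality (see \citealp{cobzas2018}, for fixed-point theory in that setting).

\subsection{Statistical Error Without Uniform Convergence}

HQW bound the \emph{population} residual of their estimator. Since the estimator depends on the data, they need two deviation bounds that hold uniformly over the model. These rest on Dudley's entropy integral, a splitting of $U$-statistics into independent blocks, and a vector Bernstein inequality. We know of no other proof of their Theorem 3.3.

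The population residual can be bypassed. The empirical transitions define a Markov decision process (MDP) of their own, to which the deterministic bound applies. Hence any two candidates with small \emph{empirical} residuals are close to each other. The truth has a small empirical residual because a sample mean concentrates, and the residual of the minimizer is no larger.

Working in the empirical MDP is standard for plug-in estimators, both of values \citep{azar2013} and of return distributions \citep{zhang2023,rowland2024}. The closest of these works is \citet{rowland2024}, which also uses concentration in a Hilbert space. Our step is to carry this reasoning over to a residual minimizer in an arbitrary realizable model. For a different estimator of the finite-horizon mean return, \citet{li2026} likewise need concentration only at the true value function.

\subsection{Summary}

The paper makes two contributions. (1) It proves the residual bound on general state-action spaces, with the optimal order in the discount factor (Section \ref{sec:residual}). (2) It derives the finite-sample bound from this and elementary concentration, with a faster rate and weaker assumptions (Section \ref{sec:ebrm}). Table \ref{tab:compare} compares the two analyses. The proofs are in Appendix \ref{app:proofs}, and Appendix \ref{app:support} treats infinite distances and the size of the constants.

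\begin{table}[ht]
\caption{Comparison of the two analyses. The symbols $\rho$ and $q$ are defined in Section \ref{sec:bound}.}
\label{tab:compare}
\centering
\medskip
\begin{tabular}{lll}
\toprule
 & \textbf{HQW} & \textbf{This paper}\\
\midrule
Residual bound & dyadic series and a limit & one absorption step\\
Order of its constant & at least $(1-\rho)^{-(2q+1)}$ & $(1-\rho)^{-(q+1)}$\\
Concentration & uniform over the model & at the truth only\\
Model complexity & finite entropy integral & unrestricted\\
Rate & $\sqrt{\log N/N}$ & $1/N$\\
\bottomrule
\end{tabular}
\end{table}

\section{BELLMAN RESIDUAL AND INACCURACY}\label{sec:residual}

\subsection{Background}

Let $\X=\mathcal S\times\mathcal A$ be the state-action space of an MDP with discount factor $\gamma\in[0,1)$. From a pair $x\in\X$, a reward $R\in\R^d$ and a state $S'$ are drawn jointly from $p(\cdot|x)$, and the target policy draws $A'\sim\pi(\cdot|S')$. Write $P(\cdot|x)$ for the law of $X'=(S',A')$. Repeating this step produces pairs $X_0,X_1,\dots$ and rewards $R_1,R_2,\dots$. The object to be estimated is
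\[
\U_\pi(x):=\Law\Big(\sum_{t\ge1}\gamma^{t-1}R_t\ \Big|\ X_0=x\Big),\qquad x\in\X,
\]
where $\Law$ denotes the law and the series is understood to converge almost surely.

For a family $\U=(\U(x))_{x\in\X}$ of laws on $\R^d$, let $\T\U(x)$ be the law of $R+\gamma Z'$, where $(R,X')$ is one step from $x$ and, given this step, $Z'\sim\U(X')$. The Markov property gives the Bellman equation $\T\U_\pi=\U_\pi$. As in HQW, all families and integrands are taken to be measurable.

\subsection{Expectation-extended Residual Bound}\label{sec:bound}

Let $b$ be the distribution of the state-action pairs in the data. A distance $\eta$ between laws, with values in $[0,\infty]$, has the expectation extension
\[
\etabar(\U,\U'):=\int_\X\eta\{\U(x),\U'(x)\}\,b(\mathrm dx).
\]
We call $\etabar(\U,\U_\pi)$ the \emph{inaccuracy} of $\U$, and $\etabar(\U,\T\U)$ its \emph{residual}. The hypotheses of HQW are a coverage condition and three properties of $\eta$.

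\begin{assumption}\label{ass:cover}
There is a finite $C\ge1$ such that $P(\cdot|x)\le C\,b(\cdot)$ for every $x\in\X$.
\end{assumption}

For some $\beta>0$ and $q\ge0$, the properties are the following.
\begin{enumerate}
\item[(P1)] \emph{Translation and scaling.} For $z\in\R^d$ and $c\in\R$,
\[\eta\{\Law(z+cY),\Law(z+cY')\}\le|c|^\beta\,\eta\{\Law(Y),\Law(Y')\}.\]
\item[(P2)] \emph{Convexity.} For every mixing distribution $w$,
\[\eta\Big\{\int\mu_v\,w(\mathrm dv),\int\nu_v\,w(\mathrm dv)\Big\}\le\int\eta(\mu_v,\nu_v)\,w(\mathrm dv).\]
\item[(P3)] \emph{Relaxed triangle inequality.} For $n\ge1$, $\ \eta(\mu_0,\mu_n)\le n^q\sum_{j=0}^{n-1}\eta(\mu_j,\mu_{j+1})$.
\end{enumerate}

\begin{theorem}\label{thm:residual}
{\bf (Residual bound)} Suppose that Assumption \ref{ass:cover} and (P1)--(P3) hold. Put $\rho=\gamma^\beta$ and $k=\lceil(q+1)/(1-\rho)\rceil$. Then every $\U$ of finite inaccuracy satisfies
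\begin{equation}\label{eq:residual}
\etabar(\U,\U_\pi)\le B\,\etabar(\U,\T\U),\qquad
B:=\frac{2C(2k)^q}{1-\rho}\le\frac{2(2q+4)^q\,C}{(1-\rho)^{q+1}}.
\end{equation}
If $\eta$ is lower semicontinuous under weak convergence, then \eqref{eq:residual} holds for every $\U$.
\end{theorem}

The bound is proved in Appendix \ref{app:residual}, and the last sentence in Appendix \ref{app:infinite}.

\begin{remark}\label{rem:finite}
HQW state the bound for every $\U$. Their proof uses finite inaccuracy when it lets $t\to\infty$ in the term $\gamma^{t\beta}\etabar(\U,\U_\pi)$, and some such condition is necessary (Appendix \ref{app:infinite}). All of their examples are lower semicontinuous, and so need no condition. This is standard for Wasserstein distances. Their other examples are powers of weighted $L^p$ distances between distribution functions or characteristic functions, for which it follows from Fatou's lemma.
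\end{remark}

\section{ERROR OF THE ENERGY RESIDUAL MINIMIZER}\label{sec:ebrm}

\subsection{The Estimator}

As in Theorem 3.3 of HQW, $\X$ is now finite. By Assumption \ref{ass:cover}, pairs with $b(x)=0$ are almost surely neither sampled nor reached from a sampled transition. We delete them, so that $\pmin:=\min_xb(x)>0$. For laws with finite first moments, the energy distance \citep{szekely2013} is
\[
\En(\mu,\nu):=2\E\|Y-W\|-\E\|Y-Y'\|-\E\|W-W'\|,
\]
where $Y,Y'\sim\mu$ and $W,W'\sim\nu$ are independent. Its expectation extension is $\Enbar$.

The data are $N$ independent triples $(x_i,r_i,s_i')$ with $x_i\sim b$ and $(r_i,s_i')\sim p(\cdot|x_i)$. Let $n_x$ count the indices with $x_i=x$, and let $\hat p(\cdot|x)$ be the empirical law of $(r_i,s_i')$ over these indices. (The convention for $n_x=0$ plays no role.) The \emph{empirical MDP} has $\hat p$ in place of $p$. We write $\hat P$, $\That$ and $\hat\U_\pi$ for its versions of $P$, $\T$ and $\U_\pi$. Given a model $\{\U_\theta:\theta\in\Theta\}$, EBRM is
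\begin{equation}\label{eq:ebrm}
\hat\theta\in\arg\min_{\theta\in\Theta}\hat F(\U_\theta),\qquad
\hat F(\U):=\sum_{x\in\X}\frac{n_x}{N}\,\En\{\U(x),\That\U(x)\}.
\end{equation}

\subsection{Finite-sample Error Bound}

\begin{assumption}\label{ass:real}
$\U_\pi=\U_\theta$ for some $\theta\in\Theta$.
\end{assumption}

\begin{assumption}\label{ass:tail}
Each $\U_\theta(x)$ has a finite first moment. For some $\sigma>0$, the reward $R(x)$ at every pair $x$ satisfies $\E\exp(\|R(x)\|/\sigma)\le2$.
\end{assumption}

Assumption \ref{ass:tail} is weaker than its counterpart in HQW, which asks for uniformly bounded first moments and sub-Gaussian rewards (see Appendix \ref{app:constants}). The next theorem is proved in Appendix \ref{app:ebrm}.

\begin{theorem}\label{thm:ebrm}
{\bf (Inaccuracy of EBRM)} Suppose that Assumptions \ref{ass:cover}, \ref{ass:real} and \ref{ass:tail} hold. Let $\delta\in(0,1)$, $u=\log(4|\X|^2/\delta)$ and $N\ge8u/\pmin^2$. With probability at least $1-\delta$, every minimizer in \eqref{eq:ebrm} satisfies
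\begin{equation}\label{eq:main}
\Enbar(\Uhat,\U_\pi)\ \le\ \frac{c\,C\sigma}{(1-\gamma)^3}\cdot\frac{|\X|\,u}{N}
\ \le\ \frac{c\,C\sigma}{(1-\gamma)^3}\sqrt{\frac1N\log\frac{|\X|+N}{\delta}},
\end{equation}
where $c$ is a universal constant.
\end{theorem}

\begin{remark}
The second bound in \eqref{eq:main} is Theorem 3.3 of HQW. Up to universal factors, neither its constant nor its sample size requirement exceeds the explicit one in their appendix (Appendix \ref{app:constants}). Neither depends on $\Theta$.
\end{remark}

\begin{remark}
The rate $1/N$ cannot be improved. With one state-action pair, $\gamma=0$ and Bernoulli$(\theta)$ rewards, EBRM over the Bernoulli laws returns the sample mean $\hat\theta$, and its inaccuracy is $2(\hat\theta-\theta)^2$. We do not claim that the other factors in \eqref{eq:main} are optimal.
\end{remark}

\appendix

\section{PROOFS FOR SECTIONS \ref{sec:residual} AND \ref{sec:ebrm}}\label{app:proofs}

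\subsection{Proof Of Theorem \ref{thm:residual}}\label{app:residual}

Start the chain $(X_t)$ from $X_0\sim b$ and define
\[
D(\U,\U'):=\sup_{t\ge0}\ \E\,\eta\{\U(X_t),\U'(X_t)\}.
\]
Then $D$ inherits (P3). Since $X_0$ has law $b$ and every $X_t$ has law at most $Cb$, we have $\etabar\le D\le C\etabar$. By (P2) and (P1),
\[
\eta\{\T\U(x),\T\U'(x)\}\le\rho\int\eta\{\U(y),\U'(y)\}\,P(\mathrm dy|x).
\]
Setting $x=X_t$ and taking expectations shifts $t$ to $t+1$, so $D(\T\U,\T\U')\le\rho D(\U,\U')$. Now apply (P3) with two terms and then with $k$ terms:
\begin{equation}\label{eq:absorb}
\begin{aligned}
D(\U,\U_\pi)&\le(2k)^q\sum_{j=0}^{k-1}D(\T^j\U,\T^{j+1}\U)+2^qD(\T^k\U,\T^k\U_\pi)\\
&\le\frac{(2k)^q}{1-\rho}\,D(\U,\T\U)+\frac12D(\U,\U_\pi),
\end{aligned}
\end{equation}
because $\rho^k\le e^{-k(1-\rho)}\le2^{-(q+1)}$. The last term is finite. Moving it to the left and using $\etabar\le D\le C\etabar$ gives \eqref{eq:residual}, where the upper bound on $B$ comes from $k\le(q+2)/(1-\rho)$. \qed

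\subsection{Two Facts In Hilbert Space}\label{app:hilbert}

Both facts in this subsection are known, and we prove them for completeness.

The first is that $\En$ is a squared Hilbert norm \citep{szekely2013}. The integral $\int_{\R^d}(1-\cos\langle\omega,z\rangle)\|\omega\|^{-d-1}\mathrm d\omega$ is finite, rotation invariant and homogeneous of degree one in $z$. It therefore equals $\|z\|/c_d$ for some $c_d>0$. Let $\Hil$ be the complex space $L^2(c_d\|\omega\|^{-d-1}\mathrm d\omega)$, regarded as a real Hilbert space, and let $\phi(z)\in\Hil$ be the function $\omega\mapsto e^{\mathrm i\langle\omega,z\rangle}-1$. Then
\begin{equation}\label{eq:embed}
\|\phi(z)-\phi(z')\|_\Hil^2=2\|z-z'\|,\qquad
\En\{\Law(Y),\Law(W)\}=\|\E\phi(Y)-\E\phi(W)\|_\Hil^2.
\end{equation}
The second identity follows by substituting the first into the definition of $\En$ and expanding the squares. Thus $\En$ satisfies (P2) by Jensen's inequality, and (P3) with $q=1$ by the Cauchy--Schwarz inequality. Its definition gives (P1) with $\beta=1$. For the energy distance, Theorem \ref{thm:residual} therefore holds with
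\begin{equation}\label{eq:Benergy}
B\le 12\,C/(1-\gamma)^2.
\end{equation}

The second fact is a tail bound of the type proved by \citet{pinelis1986}, from whom we borrow the use of $\cosh$.

\begin{lemma}\label{lem:tail}
Let $\xi_1,\dots,\xi_n\in\Hil$ be i.i.d.\ with mean zero and $\E\exp(\|\xi_1\|_\Hil^2/K)\le2$. For $0<u\le n$, the sum $S=\sum_i\xi_i$ satisfies $\PP(\|S\|_\Hil^2>8Knu)\le2e^{-u}$.
\end{lemma}

\begin{proof}
Let $\varepsilon_i$ be independent uniform signs, and let $\xi_i'$ be independent copies of the $\xi_i$. For a convex even function $\Phi\ge0$, Jensen's inequality gives the usual symmetrization
\[
\textstyle\E\Phi(S)\le\E\Phi\big(\sum_i\varepsilon_i(\xi_i-\xi_i')\big)\le\E\Phi\big(2\sum_i\varepsilon_i\xi_i\big).
\]
For fixed $v_i\in\Hil$ and an integer $j\ge0$, we have $\E\|\sum_i\varepsilon_iv_i\|_\Hil^{2j}\le\E(\sum_i\varepsilon_i\|v_i\|_\Hil)^{2j}$. To see this, expand the left side: each product of signs has mean $0$ or $1$, and $|\langle v_i,v_l\rangle|\le\|v_i\|_\Hil\|v_l\|_\Hil$. Take $\Phi=\cosh(\lambda\|\cdot\|_\Hil)$ with $\lambda=\sqrt{u/(2Kn)}$, and sum its power series:
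\[
\E\cosh(\lambda\|S\|_\Hil)\le\E\cosh\Big(2\lambda\sum_i\varepsilon_i\|\xi_i\|_\Hil\Big)
=\big\{\E\cosh(2\lambda\|\xi_1\|_\Hil)\big\}^n\le 2^u.
\]
The last step uses $\cosh y\le e^{y^2/2}$ and Jensen's inequality with the exponent $2\lambda^2K=u/n\le1$. By Markov's inequality, $\PP(\lambda\|S\|_\Hil>2u)\le2^u/\cosh(2u)\le2e^{-u}$, and $(2u/\lambda)^2=8Knu$.
\end{proof}

\subsection{Proof Of Theorem \ref{thm:ebrm}}\label{app:ebrm}

\subsubsection{Coverage In The Empirical MDP}

We use Chernoff's bounds: a sum $Y$ of independent $[0,1]$-valued variables satisfies $\PP(Y<\E Y/2)\le e^{-\E Y/8}$ and, because $\E e^Y\le e^{2\E Y}$, also $\PP(Y>2\E Y+u)\le e^{-u}$.

Apply the first bound to $n_x$, whose mean is $Nb(x)\ge8u$. For $y=(s',a')$, apply the second to
\[
n_x\hat P(y|x)=\sum_{i=1}^N\mathbf 1\{x_i=x,\ s_i'=s'\}\,\pi(a'|s'),
\]
whose mean is $Nb(x)P(y|x)$. Both this mean and $u$ are at most $CNb(x)b(y)$, so the sum exceeds $3CNb(x)b(y)$ with probability at most $e^{-u}$. Hence, outside an event of probability at most $(|\X|+|\X|^2)e^{-u}$,
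\begin{equation}\label{eq:event}
n_x\ge\tfrac12Nb(x)\quad\text{and}\quad\hat P(y|x)\le6C\,b(y)\qquad\text{for all }x,y\in\X.
\end{equation}

\subsubsection{Reduction To The Residual At The Truth}

On \eqref{eq:event}, the empirical MDP satisfies Assumption \ref{ass:cover} with the same $b$ and the constant $6C$. Its rewards are bounded, so all the energy distances below are finite. Theorem \ref{thm:residual} for this MDP, with \eqref{eq:Benergy}, gives for every $\theta$
\[
\Enbar(\U_\theta,\hat\U_\pi)\le\frac{72\,C}{(1-\gamma)^2}\,\Enbar(\U_\theta,\That\U_\theta)\le\frac{144\,C}{(1-\gamma)^2}\,\hat F(\U_\theta).
\]
By Assumption \ref{ass:real}, this applies to $\U_\pi$ as well as to $\Uhat$, and $\hat F(\Uhat)\le\hat F(\U_\pi)$. Therefore
\begin{equation}\label{eq:reduction}
\Enbar(\Uhat,\U_\pi)\le2\Enbar(\Uhat,\hat\U_\pi)+2\Enbar(\U_\pi,\hat\U_\pi)\le\frac{576\,C}{(1-\gamma)^2}\,\hat F(\U_\pi).
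\end{equation}

\subsubsection{Bounding The Residual At The Truth}

Fix $x$. Let $Z\sim\U_\pi(x)$ be the return of a trajectory started at $x$, let $(R,S')$ be its first transition, and put
\[
\xi(R,S'):=\E\{\phi(Z)\mid R,S'\}-\E\phi(Z).
\]
This vector has mean zero. The law $\That\U_\pi(x)$ is the average, over the indices with $x_i=x$, of the conditional laws of $Z$ given $(R,S')=(r_i,s_i')$. So \eqref{eq:embed} yields
\begin{equation}\label{eq:mean}
\En\{\U_\pi(x),\That\U_\pi(x)\}=\Big\|\frac1{n_x}\sum_{i:\,x_i=x}\xi(r_i,s_i')\Big\|_\Hil^2.
\end{equation}
Let $\tau=\sigma/(1-\gamma)$, and let $\tilde Z$ be a copy of $Z$ independent of the trajectory. Then $\xi=\E\{\phi(Z)-\phi(\tilde Z)\mid R,S'\}$. Three uses of convexity, together with \eqref{eq:embed} and Assumption \ref{ass:tail}, give
\[
\E e^{\|\xi\|_\Hil^2/(4\tau)}\le\E e^{\|Z-\tilde Z\|/(2\tau)}\le\E e^{\|Z\|/\tau}\le\sum_{t\ge1}(1-\gamma)\gamma^{t-1}\,\E e^{\|R_t\|/\sigma}\le2.
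\]
Condition on values of $x_1,\dots,x_N$ for which the first part of \eqref{eq:event} holds. Then $n_x\ge u$, and the summands in \eqref{eq:mean} are i.i.d.\ copies of $\xi$. By Lemma \ref{lem:tail} with $K=4\tau$, the quantity \eqref{eq:mean} exceeds $32\tau u/n_x$ with probability at most $2e^{-u}$. Multiplying by $n_x/N$ and summing over $x$, we obtain
\begin{equation}\label{eq:truth}
\hat F(\U_\pi)\le\frac{32\,\sigma}{1-\gamma}\cdot\frac{|\X|\,u}{N}
\end{equation}
outside a further event of probability at most $2|\X|e^{-u}$.

\subsubsection{Combining The Bounds}

The excluded events have total probability at most $(3|\X|+|\X|^2)e^{-u}\le\delta$. Inequalities \eqref{eq:reduction} and \eqref{eq:truth} give the first bound in \eqref{eq:main}, with $c=576\cdot32$. Since $\pmin\le1/|\X|$, we have $N\ge8u|\X|^2\ge4|\X|^2$. Hence $|\X|u/N\le\sqrt{u/N}$ and $u\le\log(N/\delta)$, which gives the second bound. \qed

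\section{SUPPORTING RESULTS}\label{app:support}

Nothing in this appendix is used in Appendix \ref{app:proofs}.

\subsection{Distances That May Be Infinite}\label{app:infinite}

We prove the last sentence of Theorem \ref{thm:residual}. We may assume that $M:=B\,\etabar(\U,\T\U)$ is finite. Put $a_n=D(\U,\T^{nk}\U)$. The computation \eqref{eq:absorb} gives $a_1\le M/2$ and $a_{n+1}\le M/2+a_n/2$, so $a_n\le M$ for all $n$.

Given $X_0=x$, the law $\T^t\U(x)$ is that of $\sum_{j\le t}\gamma^{j-1}R_j+\gamma^tZ_t$, where $Z_t$ is drawn from $\U(X_t)$. For $t\ge1$, the law of $Z_t$ is dominated by the finite measure $C\int\U(y)\,b(\mathrm dy)$. Thus $\gamma^tZ_t\to0$ in probability, and $\T^t\U(x)\to\U_\pi(x)$ weakly. Lower semicontinuity and Fatou's lemma now give $\etabar(\U,\U_\pi)\le\liminf_na_n\le M$. \qed

\medskip
With neither finiteness nor semicontinuity, the bound can fail. Let $\eta(\mu,\nu)$ be the Wasserstein distance $\mathbb W_1(\mu,\nu)$ if $\mu$ and $\nu$ have the same null sets, and $\infty$ otherwise. Having the same null sets is transitive and is preserved by affine maps and mixtures, so (P1)--(P3) hold with $\beta=1$ and $q=0$. Take one state-action pair, zero rewards, $0<\gamma<1$ and a standard normal $\U$. Then $\T\U$ is normal with variance $\gamma^2$, so the residual is finite. The inaccuracy is infinite, because $\U_\pi$ is a point mass.

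\subsection{Comparison Of The Constants}\label{app:constants}

Appendix A.1 of HQW obtains their coverage constant $C_{\rm sup}$ from the ratio bound in Assumption \ref{ass:cover}, so we compare with $C_{\rm sup}=C$. Their residual bound has the constant $CB_1$, where
\begin{equation}\label{eq:theirs}
B_1=\frac1{1-\rho}\sum_{j\ge1}4^{qj}\rho^{2^{j-1}-1}\ \ge\ \frac{1}{e\,(1-\rho)^{2q+1}}.
\end{equation}
For the inequality, keep only the term with $2^{j-1}\le1/(1-\rho)<2^j$ and use $\rho^{\rho/(1-\rho)}\ge1/e$. Hence $B$ is at most $CB_1$ times a factor depending only on $q$. If $q>0$, it is of smaller order as $\gamma\to1$.

The exponent $q+1$ in \eqref{eq:residual} is optimal. Take one state-action pair, zero rewards, $\eta=\mathbb W_1^{q+1}$ and $\U$ a point mass at $1$. The inaccuracy is $1$, while the residual is $(1-\gamma)^{q+1}\le(1-\rho)^{q+1}$, since $\rho=\gamma^{q+1}$.

For the finite-sample bound, let $v>0$ bound the sub-Gaussian norms of the rewards, as in HQW. Bounding $\|R(x)\|$ by the sum of the absolute values of its coordinates gives $\E\exp\{\|R(x)\|^2/(dv)^2\}\le2$. Since $y/2\le1/8+y^2/2$ and $e^{1/8}\sqrt2<2$, Assumption \ref{ass:tail} holds with $\sigma=2dv$. Up to universal constants, the explicit bound in Appendix A.7 of HQW is
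\[
\frac{C\,B_1\,C_{\rm env}}{\sqrt{\pmin}}\sqrt{\frac1N\log\frac{|\X|+N}{\delta}},\qquad\text{where}\quad C_{\rm env}\ge1+d^2v^2\ge\sigma.
\]
Here $q=\beta=1$, so $B_1\ge e^{-1}(1-\gamma)^{-3}$ by \eqref{eq:theirs}. Their bound is thus at least a universal multiple of the right side of \eqref{eq:main}. It requires $N$ to be at least a universal multiple of $\pmin^{-2}\log\{(|\X|+N)/\delta\}$, which implies our requirement up to a universal factor. It also imposes a second requirement, involving the entropy integral of $\Theta$, which Theorem \ref{thm:ebrm} does not need.

\end{document}
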